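# The Price of Solvency in Dynamic Resource Allocation to Prevent Defaults

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ayesta, Erausquin, Ferreira and Jacko studied how to fund independent companies that move between a good state, a bad state and default. They showed that a threshold on an index is optimal, provided that funding helps bad companies at least as much as good ones and that the discounted budget is imposed in expectation. In the same model, we ask what fraction of the optimal saving survives when the budget must hold on every sample path. Let $m$ be the number of companies of the largest size that the budget could fund forever. For $m\le1$, the worst-case fraction tends to $m/(1+m)$ as the discount factor tends to one, and a suitable threshold attains this limit. As $m\to\infty$, the worst case over all discount factors is $1-(1+o(1))/\sqrt{2\pi m}$. No fixed threshold attains this rate: in the worst case, the best one loses a fraction of order $\sqrt{(\ln m)/m}$.

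**Keywords:** Restless Bandits, Default Risk Management, Sample Path Constraints, Prophet Inequalities.

## 1 Introduction

A public institution that supports companies in difficulty often works from a fund. The fund earns interest and can be spent at any pace, but it cannot be overdrawn. Ayesta, Erausquin, Ferreira and Jacko [4] modelled the prevention of defaults as a restless bandit problem in the sense of Whittle [18], and found an optimal index policy in closed form. Their budget, however, limits only the *expected* discounted spending. Their policy may therefore overspend in some scenarios and compensate in others. This paper asks how far their result can be carried over to a fund that must remain solvent.

The restless bandit literature has mostly dealt with a separate hard budget in each period. For that constraint, [6, 20] give policies whose additive loss grows like the square root of the number of arms, with constants that depend on the model. It is also shown in [6] that the Whittle index policy can perform arbitrarily badly. Budgets shared across several periods are treated algorithmically in [16]. For arms that stay frozen when they are not played, [10, 14] prove constant-factor guarantees under a hard total budget.

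The closest results are prophet inequalities, in which independent requests arrive one after another and at most $m$ can be accepted. For $m=1$, a threshold earns half of the optimum [17]. For large $m$, fixed thresholds lose a fraction of order $\sqrt{(\ln m)/m}$ [5, 7, 11], whereas adaptive rules lose a fraction of order $1/\sqrt m$ [1, 2, 13]. The constant $1/\sqrt{2\pi}$ is known to be attainable when all requests are seen in advance [19] or arrive in random order [3]. These results do not apply to default prevention. A company makes many dependent requests, the requests of different companies are interleaved, and one refusal can destroy all the later requests of a company.

We give two examples within the model of [4] that limit every solvent policy. We then prove that the first is sharp for small funds, as the discount factor tends to one, and that the second is asymptotically sharp for large funds. The guarantees do not depend on the number of companies, their costs or their transition probabilities. A third example shows that fixed thresholds lose more than necessary when the fund is large.

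Two of our tools are borrowed. The division of the saving into revenue and surplus comes from [17, 5]. Correcting a relaxed solution at a few well-chosen times comes from revenue management [12, 15]. What makes the constants sharp is the structure of the rating process: the surplus of a bad company comes early, and spending that is over quickly is nearly deterministic.

Section 2 describes the model and the two budgets. Section 3 states the results, and Section 4 discusses them. The proofs are in the appendices.

## 2 Problem and model description

There are $K$ companies. Each is in state $G$ (good), $B$ (bad) or $D$ (default), and the initial states are given. In period $t=0,1,\dots$, the decision maker observes the states $X_k(t)$ and chooses actions $a_k(t)\in\{0,1\}$. Action 1 pays $w_k>0$ to company $k$. The companies then move independently, with transition probabilities $p^a_{k,x,y}$.

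State $D$ is absorbing and can be entered only from $B$. This happens with probability $d_k\in(0,1]$ without funding, and with probability $\mu_kd_k$ with funding, where $0<\mu_k<1$. A default in period $t$ costs $\beta^tc_k$, where $c_k>0$ and $0<\beta<1$.

Write $\Delta_{k,x,G}=p^1_{k,x,G}-p^0_{k,x,G}$. Throughout the paper we assume

$$0\le\Delta_{k,G,G}\le\Delta_{k,B,G}.\tag{1}$$

This is condition (7) of [4], in the case where funding does not lower the probability of being good.

### 2.1 Optimization problem

The *saving* of a policy is the reduction in expected discounted default cost that it achieves, compared with never funding. Let $S^{\rm exp}$ be the optimal saving subject to

$$\mathbb E\sum_{t,k}\beta^tw_ka_k(t)\le W.\tag{2}$$

This is the problem solved in [4]. A policy is *solvent* if

$$\sum_{t,k}\beta^tw_ka_k(t)\le W\quad\text{almost surely}.\tag{3}$$

Policies may be randomized and may depend on the whole history. Let $S^{\rm sol}$ be the optimal saving subject to (3). We measure the fund by

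$$m=\frac{(1-\beta)W}{\max_kw_k}.$$

Define $\rho(\beta,m)$ as the infimum of $S^{\rm sol}/S^{\rm exp}$ over all instances that satisfy (1), have $S^{\rm exp}>0$, and have the given $\beta$ and $m$.

## 3 Limits of solvent policies

We use the following result [4, Proposition 3.1 and Theorem 3.2]. Under (1), each company has indices $0\le\nu_{k,G}\le\nu_{k,B}$. Suppose that the company is managed alone and each unit of money costs $\nu\ge0$. Then funding in state $x$ is optimal if $\nu\le\nu_{k,x}$, and not funding is optimal if $\nu\ge\nu_{k,x}$.

A *plan* for a company is one of the sets $\emptyset$, $\{B\}$ and $\{G,B\}$. The company requests funding whenever its state belongs to its plan.

A *threshold policy* fixes $\nu\ge0$ and gives each company the plan formed by its states of index above $\nu$. Ties are settled at time 0, possibly by independent coin tosses. The requests of each period are examined in any order, and a request is refused if and only if the remaining fund cannot cover it. Threshold policies are thus solvent. Define $\rho^{\rm thr}(\beta,m)$ in the same way as $\rho(\beta,m)$, but using the best threshold policy for each instance.

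Our first result applies to all solvent policies.

**Proposition 3.1.** *Let $N_m$ be a Poisson variable of mean $m$. For every $m>0$,*

$$\limsup_{\beta\to1}\rho(\beta,m)\le\min\left\{\frac m{1+m},\ \frac{\mathbb E\min(N_m,m)}m\right\}.$$

*Proof.* See Appendix A. □

**Remark 1.** A policy that spends at most $(1-\beta)W$ in each period is solvent. Proposition 3.1 therefore also limits such policies.

**Theorem 3.2 (Small funds).** *Assume (1), and suppose that $m^-:=m-(1-\beta)$ is positive. Then*

$$\rho(\beta,m)\ge\rho^{\rm thr}(\beta,m)\ge\frac{m^-}{m+\max(1,m^-)}.$$

*Consequently, for $0<m\le1$,*

$$\lim_{\beta\to1}\rho(\beta,m)=\lim_{\beta\to1}\rho^{\rm thr}(\beta,m)=\frac m{1+m}.$$

*Proof.* See Appendix B. □

**Theorem 3.3 (Large funds).** *Assume (1). As $m\to\infty$,*

$$\inf_{0<\beta<1}\rho(\beta,m)=1-\frac{1+o(1)}{\sqrt{2\pi m}}.$$

*Proof.* See Appendix C. □

The policy behind Theorem 3.3 starts from the plans of [4] and a review date. The decision maker proceeds as follows.

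1. At time 0, cut by a fraction of about $1/\sqrt{2\pi m}$ the spending that will be almost over by the review date.
2. At the review date, compute the projected shortfall and remove it from the spending that is still under way.
3. From then on, keep a small reserve and protect it by occasional further cuts.

The last result shows that a fixed threshold cannot replace these revisions.

**Theorem 3.4 (Fixed thresholds).** *Assume (1). For all sufficiently large $m$,*

$$\frac18\sqrt{\frac{\ln m}m}\le1-\inf_{0<\beta<1}\rho^{\rm thr}(\beta,m)\le3\sqrt{\frac{\ln m}m}.$$

*Proof.* See Appendix D. □

## 4 Discussion

### 4.1 The choice of the threshold

By Theorem 3.2, the index of [4] remains the right tool for a small fund when $\beta$ is close to one. The threshold, however, must be chosen afresh. A threshold policy whose plans are optimal under (2) has no positive guarantee that holds for all $\beta$, however large $m$ is (Remark 2 in Appendix A). It can spend almost the whole fund at once, and then be unable to pay for a rare but very valuable rescue.

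### 4.2 Influence of the discount factor

Our examples have $\beta$ close to one, whereas the guarantees in Theorems 3.3 and 3.4 are uniform in $\beta$. The correction $1-\beta$ in Theorem 3.2 reflects the indivisibility of payments, and some correction is necessary. If $m<1-\beta$, the fund cannot pay the largest company at time 0. A single bad company with $d_k=1$ then gives $\rho(\beta,m)=0$.

### 4.3 Funds of intermediate size

For fixed $m>1$ and $\beta\to1$, our results place the worst-case ratio between $1/2$ and the bound of Proposition 3.1. We have not determined its exact value in this range, nor the sharp constant in Theorem 3.4.

## Appendix: Notation

Choose the unit of money so that $\max_kw_k=1-\beta$. All spending is discounted to time 0. The fund is then $m$, and the total spending on any one company lies in $[0,1]$. We omit the subscript $k$ when only one company is involved.

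**Savings.** Let $h_x$ be the expected cost of never funding, starting from $x$. Then $h_G\le h_B\le c$. Define $v_D=0$ and

$$wv_G=\beta\Delta_{G,G}(h_B-h_G),\qquad wv_B=(1-\mu)d(c-\beta h_B)+\beta\Delta_{B,G}(h_B-h_G).\tag{4}$$

By (1), $0\le v_G\le v_B$. For either action $a$, the cost $h_x$ is the sum of the expected one-period cost, the discounted expectation of $h$ at the next state, and $awv_x$. Telescoping shows that the saving of any policy is

$$\mathbb E\sum_{t,k}\beta^tw_ka_k(t)\,v_{k,X_k(t)}.\tag{5}$$

Thus each unit of money spent in state $x$ earns $v_x\ge0$. The saving of a company, or of a range of periods, means the corresponding part of (5).

**Surplus.** For $\nu\ge0$, call *surplus* the saving minus $\nu$ times the spending. Let $\Phi_k(x)\ge0$ be the largest expected surplus of company $k$, starting from $x$. By (2),

$$S^{\rm exp}\le\nu m+\sum_k\Phi_k(X_k(0)).\tag{6}$$

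By the result quoted from [4], the plans of a threshold policy attain $\Phi_k$ from every state.

**Planned quantities.** Given plans, the *planned* trajectories, spending and saving are those obtained if all requests are paid. They are independent across companies. We couple them with the real ones so that the two agree until the first refusal.

**The threshold path.** List the pairs $(k,x)$, $x\in\{G,B\}$, by decreasing index, with $(k,B)$ before $(k,G)$. Add them to the plans one at a time, raising the probability of including each pair continuously from 0 to 1. Meanwhile, let $\nu$ be the index of the current pair. When all pairs are included, set $\nu=0$. Every point of this path is a threshold policy, and the law of the total planned spending $Z$ varies continuously along it.

## Appendix A: Proof of Proposition 3.1

Fix $m$, put $q=\sqrt{1-\beta}$, and let $\beta\to1$. All companies start in $B$ and have $w=q^2$ and $d=1$. A company that is not funded at time 0 therefore defaults at once. We use two types.

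A *lottery company* has

$$p^1_{B,G}=q,\qquad\mu=1-q,\qquad p^0_{G,G}=1-q,\qquad p^1_{G,G}=1.$$

Here $\Delta_{G,G}=\Delta_{B,G}=q$, so (1) holds. If funded at time 0, the company survives with probability $q$, and it can then be kept good forever. If it is always funded, its expected spending is $q^2+q\beta\in[q,2q]$.

For this company, $h_B=c$ and $h_B-h_G=c(1-\beta)/(1-\beta+\beta q)$. Hence (4) gives

$$\frac{v_B}{v_G}=1+\frac{1-\beta+\beta q}{\beta}\longrightarrow1.$$

By choosing $c$, we can give $v_G$ any positive value.

A *short-lived company* has $p^1_{B,G}=0$, $\Delta_{G,G}=0$ and $\mu=1-q^2$, with $c$ chosen so that $v_B=1$. Under any policy, its expected spending after period 0 is at most $wq^2/(1-q^2)$.

**First bound.** Take one lottery company with $v_G=1/q$, and $\lceil m/w\rceil$ short-lived companies.

Under (2), we can always fund the lottery company, which saves at least 1. We can spend the remaining expected budget $m-o(1)$ on short-lived companies at time 0. Thus $S^{\rm exp}\ge1+m-o(1)$.

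Now consider a solvent policy, and condition on its decisions at time 0. Suppose that it spends $z$ on short-lived companies in that period. Their total saving is at most $z+o(1)$. The lottery company survives with probability at most $q$, and can then receive at most $m-z$. By (5), the saving is at most

$$z+o(1)+\frac{1+o(1)}q\bigl(q^2+q(m-z)\bigr)=m+o(1).$$

**Second bound.** Take $K=\lceil m/q\rceil$ lottery companies with $v_G=1$. The whole budget can be spent in expectation, so $S^{\rm exp}\ge m$.

A solvent policy spends at most $Kq^2=o(1)$ at time 0. The number of survivors is stochastically dominated by a binomial variable $N$ with parameters $K$ and $q$. Each survivor receives at most 1, so

$$S^{\rm sol}\le(1+o(1))\,\mathbb E\min(N,m)+o(1).$$

Since $N$ converges in law to $N_m$, the result follows. □

**Remark 2.** In the first example, take $v_G=M/q$ for a fixed large $M$. Then $S^{\rm exp}\ge m+M-o(1)$. Consider a threshold policy whose plans are optimal under (2). Its expected planned spending is $m$. The requests of the short-lived companies at time 0 therefore have mean $m-o(1)$ and variance $O(q^2)$. The expected fund left after that period is $o(1)$, and the policy saves at most $m+o(1)$. Its ratio is at most $m/(m+M)+o(1)$.

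## Appendix B: Proof of Theorem 3.2

**Lemma B.1.** *Consider a plan that attains $\Phi$ from every state.*

1. *Every state $x$ in the plan has $v_x\ge\nu$.*
2. *Starting from $B$, the expected surplus of the first $n$ periods is at least $(1-\beta^n)\Phi(B)$.*

*Proof.* 1. If $v_B<\nu$, every payment has negative surplus, and the plan is empty. Suppose that $G$ is in the plan and $v_G<\nu$. Writing $P^a$ for the transition matrices, we have

$$\Phi(G)<\beta P^1\Phi(G)\le\max(\Phi(G),\Phi(B)).$$

Hence $\Phi(G)<\Phi(B)$, and so $P^1\Phi(G)\le P^0\Phi(G)$. This gives $\Phi(G)<\beta P^0\Phi(G)$, which contradicts the Bellman equation.

2. We may assume that the plan contains $B$. Let $P$ be its transition matrix. No period earns more than $w(v_B-\nu)$, so $(1-\beta)\Phi(B)\le w(v_B-\nu)$. Since $\Phi(B)=w(v_B-\nu)+\beta P\Phi(B)$, it follows that $P\Phi(B)\le\Phi(B)$.

Let $\bar\Phi$ agree with $\Phi$, except that $\bar\Phi(G)=\max(\Phi(G),\Phi(B))$. We claim that $P\bar\Phi\le\bar\Phi$. This is clear at $D$, and at any state where $\bar\Phi$ is maximal. If $B$ is not such a state, then $\bar\Phi=\Phi$, and the inequality at $B$ was just proved.

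Therefore $P^n\Phi(B)\le P^n\bar\Phi(B)\le\Phi(B)$. The surplus of the first $n$ periods is $\Phi(B)-\beta^nP^n\Phi(B)$, which gives the statement. □

Put $\chi(z)=\min\{1,(m^--z)^+\}$.

**Lemma B.2.** *A threshold policy with threshold $\nu$ and total planned spending $Z$ saves at least*

$$\nu\,\mathbb E\min(Z,m^-)+\mathbb E\chi(Z)\sum_k\Phi_k(X_k(0)).\tag{7}$$

*Proof.* In (5), keep only the payments made before the first refusal, and write $v_x=\nu+(v_x-\nu)$. At a refusal, less than $1-\beta$ remains in the fund. These payments therefore total at least $\min(Z,m^-)$, which gives the first term of (7).

It remains to bound the surplus collected from each company $k$. Condition on its plan, and let $Z'$ be the planned spending of the other companies. By Lemma B.1, every payment has nonnegative surplus.

For $z\le m$, let $n(z)\le\infty$ be the largest $n$ with $1-\beta^n\le m-z$. Consecutive values of $1-\beta^n$ differ by at most $1-\beta$, so

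$$1-\beta^{n(z)}\ge\chi(z).\tag{8}$$

For $z>m$, put $n(z)=0$, so that (8) still holds. In any $n$ consecutive periods, a company spends at most $1-\beta^n$.

Let $\tau\le\infty$ be the first time at which the planned trajectory of $k$ is in $B$. Let $Y$ be its planned spending before $\tau$. Then $Y=\omega(1-\beta^\tau)$, where $\omega=w_k/(1-\beta)$ if $G$ is in the plan, and $\omega=0$ otherwise.

*Before $\tau$.* No refusal occurs in the first $n=n(Z')$ periods. So, before both $\tau$ and the first refusal, the company receives at least

$$\min\{Y,\omega(1-\beta^n)\}\ge\chi(Z')Y.$$

Each unit earns the same surplus, and $Z'$ is independent of $Y$. At least a fraction $\mathbb E\chi(Z')\ge\mathbb E\chi(Z)$ of the planned surplus of this phase is therefore collected.

*From $\tau$ on.* The requests of the first $n(Z'+Y)$ periods of this phase precede any refusal. Condition on $Z'$ and $\tau$. By Lemma B.1 and (8), the expected surplus collected is at least $\Phi(B)\,\mathbb E[\beta^\tau\chi(Z'+Y)]$.

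The function $u\mapsto\mathbb E\chi(Z'+\omega(1-u))$ is nondecreasing, and two nondecreasing functions of $\beta^\tau$ have nonnegative covariance. Hence

$$\mathbb E[\beta^\tau\chi(Z'+Y)]\ge\mathbb E\beta^\tau\;\mathbb E\chi(Z'+Y)\ge\mathbb E\beta^\tau\;\mathbb E\chi(Z).$$

The planned surplus of this phase is $\Phi(B)\mathbb E\beta^\tau$, so again at least a fraction $\mathbb E\chi(Z)$ is collected.

The two planned surpluses add up to $\Phi_k(X_k(0))$, whichever plan was drawn. Averaging over the plan and summing over $k$ proves (7). □

To prove the theorem, put $\gamma=m^-/(m+\max(1,m^-))$. Follow the threshold path until $\mathbb E\min(Z,m^-)=\gamma m$. If this never happens, go to its end, where $\nu=0$. In both cases, the first term of (7) equals $\gamma\nu m$, and

$$\mathbb E\chi(Z)\ge\frac{m^--\mathbb E\min(Z,m^-)}{\max(1,m^-)}\ge\frac{m^--\gamma m}{\max(1,m^-)}=\gamma.$$

By (6) and (7), the saving is at least $\gamma S^{\rm exp}$. The limits follow from Proposition 3.1. □

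## Appendix C: Proof of Theorem 3.3

We have $\mathbb E(N_m-m)^+\sim\sqrt{m/(2\pi)}$, so Proposition 3.1 gives the upper bound on $\inf_\beta\rho$. The guarantee rests on three lemmas.

For a company with a fixed plan and initial state, let $Y_x$ be its planned spending in state $x$. Put $y_x=\mathbb EY_x$, $Y=Y_G+Y_B$ and $y=\mathbb EY$. The first lemma shows that the two parts can be cut separately.

**Lemma C.1 (Cuts).** *Let $0\le\alpha_G,\alpha_B\le\alpha\le1$. There is a random plan with the following properties.*

1. *Its expected spending is $\sum_x(1-\alpha_x)y_x$, and its saving is at least $\sum_x(1-\alpha_x)v_xy_x$.*
2. *It keeps the original plan with probability at least $1-\alpha$. The remaining outcomes contribute at most $\alpha y$ to its expected spending.*
3. *The variance of its spending is at most $\operatorname{Var}Y+2\alpha y$.*

*Proof.* The case $y=0$ is trivial. If the plan is $\{B\}$, replace it by $\emptyset$ with probability $\alpha_B$.

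Suppose that the plan is $\{G,B\}$, and let $y'$ be the expected spending under $\{B\}$. Under both plans, the default cost is $\mu dc/w$ times the expected spending in $B$. The plan $\{G,B\}$ minimizes this cost, since it is optimal at $\nu=0$. Hence $y_B\le y'$.

If $\alpha_G\ge\alpha_B$, use $\{G,B\}$ with probability $1-\alpha_G$, use $\{B\}$ with probability $(\alpha_G-\alpha_B)y_B/y'$, and otherwise use $\emptyset$. Here $0/0=0$. Statement 1 then holds with equality.

If $\alpha_G<\alpha_B$, replace the plan by $\emptyset$ with probability $(\alpha_Gy_G+\alpha_By_B)/y$. This removes the required total, but takes more of it from $G$ and less from $B$. Statement 1 follows from $v_G\le v_B$.

In all cases, the plan is kept with probability at least $1-\alpha$, and the expected spending is at most $y$. This gives statement 2. Finally, if $\tilde Y\in[0,1]$ is the new spending, then

$$\mathbb E(\tilde Y-y)^2\le\operatorname{Var}Y+\mathbb E[\tilde Y^2+y^2;\text{ plan changed}]\le\operatorname{Var}Y+2\alpha y.\qquad\square$$

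For $\xi\in(0,1)$, let $T_\xi=\min\{t:\beta^t\le\xi\}$. Given a date $T$ and $\delta>0$, call a state $x$ with $y_x>0$ *slow* if the expected spending in $x$ from period $T$ on is at least $\delta y_x$. Call it *fast* otherwise.

**Lemma C.2 (Fast spending is nearly deterministic).** *For all $\xi,s\in(0,1)$ there is $\delta>0$ with the following property. For every $\beta$, every $T\le T_\xi$, and every company, plan and initial state,*

$$\operatorname{Var}Y\le\sum_{x\text{ slow}}y_x+sy.$$

*The same holds for every smaller $\delta$.*

*Proof.* Take a small $\zeta>0$, put $j=\lceil\zeta^{-1}\ln(1/\xi)\rceil$, and let $\delta\le\zeta^j$. Let $P$ be the transition matrix of the plan, $x_0$ the initial state, and $x$ a fast state. We claim that

$$\beta^tP^t(z,z)<\zeta\quad\text{whenever }z\in\{x_0,x\}\text{ and }1-\beta^t\ge\zeta.\tag{9}$$

Inserting $j$ loops at the start or at the end of a path gives $P^{u+jt}(x_0,x)\ge P^t(z,z)^jP^u(x_0,x)$. The expected spending in $x$ from period $jt$ on is therefore at least $(\beta^tP^t(z,z))^jy_x$. Moreover, $\beta^{jt}\le(1-\zeta)^j\le\xi$, so $jt\ge T$. Since $x$ is fast, (9) follows.

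Put $r=(1-\beta)\sum_{t\ge1}\beta^tP^t(x,x)$. The terms with $1-\beta^t<\zeta$ contribute at most $\zeta$. For the others, (9) gives $\beta^tP^t(x,x)\le\sqrt{\zeta\beta^t}$, so they contribute at most $2\sqrt\zeta$. Thus $r\le3\sqrt\zeta$.

Write $Y_x=Y'+Y''$, where $Y'$ is the payment at the first visit to $x$. Then $\mathbb EY''=y_xr/(1-\beta+r)$. At any visit to $x$, the expected present and future spending in $x$ is at most $1-\beta+r$. Expanding the square gives

$$\mathbb E(Y'')^2\le2(1-\beta+r)\,\mathbb EY''\le6\sqrt\zeta\,y.$$

We next show that $\operatorname{Var}Y'\le8\zeta^{1/4}y$. If $x=x_0$, then $Y'$ is constant. Otherwise $Y'\le\beta(1-\beta)$, which settles the case $\beta(1-\beta)\le\zeta^{1/4}$.

In the remaining case, $\{x_0,x\}=\{G,B\}$, and both $\beta$ and $1-\beta$ exceed $\zeta^{1/4}$. Applying (9) with $t=1$ and $t=2$ gives

$$P(G,G)<\zeta^{3/4},\qquad P(B,B)<\zeta^{3/4},\qquad P(G,B)P(B,G)<\sqrt\zeta.$$

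A good company cannot default directly, so $P(G,B)\ge1/2$ and $P(B,G)<2\sqrt\zeta$. With probability at least $1-4\sqrt\zeta$, the trajectory is therefore $G,B,D$ or $B,D$, according to $x_0$. Hence $\operatorname{Var}Y'\le4\sqrt\zeta\,w^2$. The plan contains $B$, so $y\ge w\beta/2$, and the bound on $\operatorname{Var}Y'$ follows.

Each fast state thus has $\operatorname{Var}Y_x\le2\operatorname{Var}Y'+2\mathbb E(Y'')^2\le28\zeta^{1/4}y$. The total spending in slow states lies in $[0,1]$, so its variance is at most its mean. The triangle inequality for standard deviations proves the lemma, once $\zeta$ is small enough in terms of $s$. □

We will use the following moment bounds. Let $M$ be a sum of independent centred variables, each bounded by 1 in absolute value. If $\operatorname{Var}M\le V$ and $V\ge1$, then $\mathbb EM^4\le3V^2+V\le4V^2$. Hence, for $z>0$,

$$\mathbb P(|M|>z)\le4V^2/z^4,\qquad\mathbb E(M-z)^+\le4V^2/z^3.\tag{10}$$

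Fixing one summand changes $M$ by at most 1. So, for $z>1$, (10) also holds conditionally on one summand, with $z-1$ in place of $z$ on the right.

**Lemma C.3 (Reserves).** *There is an absolute constant $C$ with the following property. Suppose that, in some period and given the current states, the companies draw plans independently. Suppose that their total planned spending from that period on has variance at most $V$, and that the remaining fund exceeds its mean by at least $b$, where $1\le b\le V$. Then some solvent policy obtains at least a fraction $1-CV/b^3$ of the planned saving from that period on.*

*Proof.* We use induction on $\lceil V\rceil$. All implied constants are absolute and independent of $C$. We may assume that $CV/b^3<1$. Taking $C\ge16$, this gives $b\ge4$.

Suppose first that $V\le1024b$. Follow the plans until a request cannot be paid, and then stop. Given the plan and planned trajectory of any one company, (10) bounds the probability of stopping by $4V^2/(b-1)^4=O(V/b^3)$. All terms of (5) are nonnegative, so each company loses at most this fraction of its planned saving.

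Now let $V>1024b$. If the mean spending is below $V/64$, then so is its variance, and we apply the induction hypothesis with $(V/2,b)$.

Otherwise, let $T$ be the last period such that the expected planned spending from $T$ on is at least $V/64$. Given the plans and the planned trajectories up to $T$, let

- $Q$ be the conditional mean of the total planned spending;
- $R$ be the conditional mean of the part from $T$ on;
- $R'$ be the conditional mean of the part strictly after $T$.

Each is a sum of independent terms in $[0,1]$, one per company. Also, $\operatorname{Var}Q\le V$, $\mathbb ER\ge V/64$ and $\mathbb ER'<V/64$. Consider the event

$$\mathcal A=\{Q-\mathbb EQ\le V/128,\quad R\ge V/128,\quad R'\le V/32\}.$$

The variances of $R$ and $R'$ are at most their means. By (10), $\mathcal A$ fails with probability $O(V^{-2})=O(V/b^3)$, even given the data of one company.

Follow the plans until $T$. Stop for good if a request cannot be paid, or if $\mathcal A$ fails. On $\mathcal A$, the spending before $T$ is $Q-R\le\mathbb EQ$, so every request is paid. On this event, put

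$$F=(Q-\mathbb EQ-b/2)^+.$$

At time $T$, abandon each company independently with probability $p=F/R\le1$. The remaining fund then exceeds the new mean spending by at least $b/2$.

The requests of period $T$ are already known. The variance of the new spending is therefore at most $R'+pR\le V/32+V/128\le V/16$. Continue with the policy given by the induction hypothesis for $(V/16,b/2)$. It loses at most a fraction $\ell=CV/(2b^3)$.

Let $\Gamma_k\ge0$ be the conditional planned saving of company $k$, given its data up to $T$ and before any abandonment. The policy saves at least

$$\sum_k\mathbb E\bigl[\Gamma_k\,(1-\mathbf 1_{\mathcal A^c}-p\mathbf 1_{\mathcal A}-\ell)\bigr].$$

Given the data of company $k$, (10) bounds the mean of $p\mathbf 1_{\mathcal A}$ by

$$\frac{128}V\cdot\frac{4V^2}{(b/2-1)^3}=O(V/b^3).$$

The fraction lost is thus at most $(C/2+O(1))V/b^3$. This closes the induction when $C$ is large enough. □

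We now construct the policy.

**Parameters.** Fix $\varepsilon\in(0,1/2)$ and put

$$\varphi=\frac1{\sqrt{2\pi}},\qquad\xi=\varepsilon^4,\qquad s=\frac{(\varepsilon\xi)^2}8,\qquad b=\varepsilon\sqrt m,\qquad\eta=\frac{\varphi+\varepsilon}{\sqrt m}.$$

Take $\delta\le\xi/4$ as in Lemma C.2. From now on, $m$ is large in terms of $\varepsilon$, and implied constants depend only on $\varepsilon$.

Follow the threshold path to the first point at which a pair has been fully included and $\mathbb EZ\ge m$. If there is no such point, go to the end. This gives deterministic *base plans*. Their expected spending is at most $m+1$, and by (6) their planned saving is at least $S^{\rm exp}$.

If their expected spending is below $\xi m$, apply Lemma C.3 with $V=\xi m$. The fraction lost is at most $C\varepsilon/\sqrt m$, which is enough.

Otherwise, let the review date $T$ be the largest $t\le T_\xi$ such that the expected base spending from $t$ on is at least $\xi m$. Call *items* the pairs $i=(k,x)$ with $y_i>0$, and classify them as slow or fast. Put

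$$\lambda=\sum_{i\text{ slow}}y_i,\qquad\theta=\lambda/m.$$

The fast items spend at most $\delta(m+1)\le\xi m/2$ in expectation from $T$ on. Hence $\theta\ge\xi/2$.

**Step 1: the initial cut.** Apply Lemma C.1 independently to all companies, cutting fast items by $\eta$ and slow items by 0. Call a company *regular* if it keeps its base plan. Follow these plans until $T$, stopping for good if a request cannot be paid.

Define $Q$ and $R'$ for these plans as in the proof of Lemma C.3. Lemmas C.1 and C.2 give

$$\mathbb EQ\le m+1-\eta(m-\lambda),\qquad\operatorname{Var}Q\le\lambda+(s+2\eta)(m+1)\le\lambda+2sm.\tag{11}$$

The projected shortfall, including a reserve $b$, is $F=(Q-m+b)^+$. We claim that

$$\mathbb EF\le(\varphi+2\varepsilon)\,\theta\sqrt m+2.\tag{12}$$

Let $\mathsf N$ be a standard normal variable, and put $L(z)=\mathbb E(\mathsf N-z)^+$. Tail integrals of log-concave functions are log-concave, so $L$ is log-concave. Since $L(-z)=L(z)+z$,

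$$L(z)\bigl(L(z)+z\bigr)\le L(0)^2=\varphi^2.$$

For $z=\varphi(1-\theta)/\sqrt\theta$, the positive root of $u(u+z)=\varphi^2$ is $u=\varphi\sqrt\theta$. Thus $L(z)\le\varphi\sqrt\theta$, that is,

$$\mathbb E\bigl(\sqrt\lambda\,\mathsf N-\varphi(1-\theta)\sqrt m\bigr)^+\le\varphi\theta\sqrt m.\tag{13}$$

The mean central limit theorem [8] concerns a sum of independent centred variables $M_k$ with total variance $\sigma^2$. It states that replacing the sum by $\sigma\mathsf N$ changes the mean of any 1-Lipschitz function by at most $\sum_k\mathbb E|M_k|^3/\sigma^2$. For $Q-\mathbb EQ$, this error is at most 1. By (11),

$$\sigma\le\sqrt\lambda+\varepsilon\theta\sqrt m,\qquad m-b-\mathbb EQ\ge\varphi(1-\theta)\sqrt m-\varepsilon\theta\sqrt m-1.$$

The quantity $\mathbb E(\sigma\mathsf N-z)^+$ increases in $\sigma$, decreases in $z$, and is 1-Lipschitz in each. So (13) implies (12).

**Step 2: the review.** For a slow item $i$ of a regular company, let $A_i$ be its conditional mean spending from $T$ on, given the state at $T$. If the company is not regular, let $A_i=0$. Then $\mathbb EA_i\ge(1-\eta)\delta y_i$. Put

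$$\kappa_i=\frac{y_i}{\mathbb EA_i}\le\frac2\delta,\qquad\Lambda=\sum_{i\text{ slow}}\kappa_iA_i,$$

so that $\mathbb E\Lambda=\lambda$. Let $\mathcal A$ be the event that the planned spending before $T$ is at most $m$ and that

$$F\le m^{3/4},\qquad\Lambda\ge(1-\varepsilon)\lambda,\qquad\beta^TR'\le3\xi m.$$

The mean spending before $T$ is at most $m+1-(1-\eta)\xi m$. We also have $\mathbb E[\beta^TR']\le2\xi m$. Indeed, if $T=T_\xi$, then $\beta^T\le\xi$. Otherwise, the expected base spending after $T$ is below $\xi m$, and the companies that are not regular add at most $\eta(m+1)$.

The four conditions concern sums of independent, bounded company terms, with variance $O(m)$. Use (10) for the condition on $F$, and Chebyshev's inequality for the others. This shows that $\mathcal A$ fails with probability $O(1/m)$, even given the data of one company.

If $\mathcal A$ fails, stop for good. Otherwise, apply Lemma C.1 at time $T$ independently to the regular companies. Cut fast items by 0, and each slow item by

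$$\alpha_i=\kappa_iF/\Lambda=O(m^{-1/4}).$$

The mean spending falls by $\sum_i\alpha_iA_i=F$. The remaining fund therefore exceeds the new mean by at least $b$.

**Step 3: the reserve.** The spending of a company after $T$ is at most $\beta^T$. Before the review cut, the conditional variance of the total spending is thus at most $\beta^TR'\le3\xi m$. On $\mathcal A$ we have $Q\le2m$, so by Lemma C.1 the cut adds $O(m^{3/4})$ to this variance.

We can therefore finish with the policy of Lemma C.3, taking $V=4\xi m$. It loses at most a fraction $\ell=4C\varepsilon/\sqrt m$. The complete policy is solvent.

**The saving.** Let $\Gamma_k\ge0$ be the conditional planned saving of company $k$ under the plans of Step 1, given its data up to $T$. The policy saves at least

$$(1-\ell)\,\mathbb E\Bigl[\mathbf 1_{\mathcal A}\Bigl(\sum_k\Gamma_k-\sum_{i\text{ slow}}v_i\alpha_iA_i\Bigr)\Bigr].$$

By Lemma C.1 and the conditional bound on the failure of $\mathcal A$,

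$$\sum_k\mathbb E[\mathbf 1_{\mathcal A}\Gamma_k]\ge\bigl(1-O(1/m)\bigr)\Bigl(\sum_{i\text{ slow}}v_iy_i+(1-\eta)\sum_{i\text{ fast}}v_iy_i\Bigr).$$

One company changes $F$ by at most 1, so $\mathbb E[A_iF]\le\mathbb EA_i\,(\mathbb EF+1)$. By (12), every slow item satisfies

$$\mathbb E[\mathbf 1_{\mathcal A}\alpha_iA_i]\le y_i\,\frac{\mathbb EF+1}{(1-\varepsilon)\lambda}\le y_i\left(\frac{\varphi+2\varepsilon}{(1-\varepsilon)\sqrt m}+O(1/m)\right).$$

Recall that $\sum_iv_iy_i\ge S^{\rm exp}$. Uniformly over all instances and discount factors, we obtain

$$\frac{S^{\rm sol}}{S^{\rm exp}}\ge1-\frac1{\sqrt m}\left(\frac{\varphi+2\varepsilon}{1-\varepsilon}+4C\varepsilon\right)-O(1/m).$$

Since $\varepsilon$ is arbitrary, the theorem follows. □

## Appendix D: Proof of Theorem 3.4

**The guarantee.** Follow the threshold path until $\mathbb EZ=m-2\sqrt{m\ln m}$, or to its end if this never happens.

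The variable $Z$ is a sum of independent terms in $[0,1]$, with variance at most $m$. For large $m$, Bernstein's inequality gives $\mathbb P(Z>m-2)\le1/m$. Hence $\mathbb E\chi(Z)\ge1-1/m$. Moreover, either $\nu=0$ or

$$\mathbb E\min(Z,m^-)\ge\mathbb EZ-\sqrt m\ge m-3\sqrt{m\ln m}.$$

The guarantee follows from (6) and (7).

**The example.** Fix a large $m$, and let $\beta\to1$. Take one lottery company, as in Appendix A, with $v_G=m/q$. Add $\lceil2m\rceil$ *ordinary companies*, which start in $B$ and have

$$w=1-\beta,\qquad d=1,\qquad\mu=1-\beta,\qquad p^1_{B,G}=\Delta_{G,G}=0,\qquad v_B=1.$$

An ordinary company that is always funded survives each period with probability $\beta$. Its spending has mean $1/(1+\beta)$, and converges in law to a uniform variable on $[0,1]$. The lottery company can save at least $m$ at an expected expense of $o(1)$. Thus $S^{\rm exp}\ge2m-o(1)$.

Consider any threshold policy, and condition on its plans. Suppose that $n$ ordinary companies have a nonempty plan. They save at most $n/2+o(1)$. With independent uniform variables $U_k$, put

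$$u=m^{-1/4},\qquad\pi_n=\mathbb P\Bigl(\sum_{k=1}^n\min(U_k,1-u)>m\Bigr).$$

Let $t_u$ be the first period with $\beta^{t_u}\le u$. With probability at least $\pi_n-o(1)$, the planned spending of the ordinary companies before $t_u$ exceeds $m$. A request is then refused before $t_u$, and less than $1-\beta$ remains in the fund. On this event, the lottery company receives at most $1-u+o(1)$ in total.

The event is independent of the planned trajectory of the lottery company. That company therefore saves at most $m(1-u\pi_n)+o(1)$. It follows that

$$\inf_\beta\rho^{\rm thr}(\beta,m)\le\max_{0\le n\le\lceil2m\rceil}\frac{n/2+m(1-u\pi_n)}{2m}.\tag{14}$$

If $n/2\le m-\frac14\sqrt{m\ln m}$, the ratio in (14) is at most $1-\frac18\sqrt{(\ln m)/m}$.

For the other values of $n$, let $m\to\infty$. The sum that defines $\pi_n$ has variance $(1+o(1))m/6$, and its mean is

$$\frac{n(1-u^2)}2\ge m-\Bigl(\frac14+o(1)\Bigr)\sqrt{m\ln m}.$$

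We use the moderate deviation estimate of [9]. If a centred sum of independent, uniformly bounded variables has variance $\sigma^2$, and if $z\to\infty$ with $z/\sigma\to0$, then the sum exceeds $z\sigma$ with probability $\exp(-(1+o(1))z^2/2)$.

Here we may take $z^2/2=(3/16+o(1))\ln m$. Uniformly in these $n$, this gives $u\pi_n\ge m^{-7/16-o(1)}$. The ratio in (14) is then at most

$$1+\frac1{4m}-\frac12m^{-7/16-o(1)},$$

which is below $1-\frac18\sqrt{(\ln m)/m}$ for large $m$. □
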